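# SATURATED RESPONSES: THE QUERY COST OF CAPACITY LIMITS IN PRICE COORDINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A party at a capacity limit stops reacting to prices, so the dual problem loses its curvature. We determine how many additional price queries this costs. For a fixed number of parties with smooth, strongly convex costs on boxes, the best dimension-free deterministic regret after $Q$ queries is $\exp(-\Theta(\sqrt{Q\log Q}))$. Equivalently, accuracy $\varepsilon$ takes $\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ queries. This holds for every fixed condition number above one. The protocol returns a feasible decision with a certificate, and its query count involves no error-bound constant. Randomization cannot restore a linear rate. If one party also has a single public budget constraint, $\Omega(\varepsilon^{-1/2})$ queries are necessary, even for quadratic costs with identity Hessian.

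## 1 Introduction

A coordinator posts hourly electricity prices, and a generator stays off in one hour. The reply shows that the price was too low, but not by how much. A large increase would reveal the threshold. It would also raise the generator's output and thereby change its marginal costs in other hours. Can the coordinator search all hours at once?

Anonymous (n.d.) studies this interface with public boxes, a balance constraint, and public curvature and gradient bounds. That paper notes that saturation destroys strong dual convexity, and its recovery guarantee for boxes is $O(1/Q)$ under exact responses. It also shows that boundary responses carry one-sided information that helps to certify a decision. We ask *how many responses are needed to produce an accurate decision when that information is used optimally*.

Two special cases need only $O(\log(1/\varepsilon))$ queries. Without capacity limits, the dual is strongly convex. With costs that separate across goods, all prices can be bisected simultaneously. We show that saturation and local coupling together produce a different law.

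1. **Information limits.** Every deterministic protocol needs $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ queries, however weak the coupling. Randomized protocols can save at most one further factor of $\log\log(1/\varepsilon)$.

2. **A matching protocol.** A coordinatewise search attains the deterministic bound in every dimension. It chooses prices from aggregate imbalances alone.

3. **The role of boxes.** One public budget constraint raises the query complexity to a polynomial in $1/\varepsilon$, even if it is redundant for the joint problem.

## 2 Related Work

**Dual methods and demand queries.** Accelerated dual methods reduce objective error and infeasibility at rate $O(Q^{-2})$ (Necoara & Nedelcu, 2014). Linear convergence is known under local or global error bounds (Luo & Tseng, 1993; Necoara & Nedelcu, 2015), with constants that depend on the instance. Cutting-plane methods find clearing prices from aggregate demand, with a query count that grows at least linearly in the number of goods (Paes Leme & Wong, 2017). To our knowledge, no earlier bound for this class is both polylogarithmic in $1/\varepsilon$ and free of dimension and error-bound constants.

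**Search with unreliable comparisons.** Anonymous (n.d.) solves a scalar comparison problem with fixed ambiguity. Our ambiguity is shared across goods and generated by the search itself. The protocol borrows endpoint checks from noisy search (Feige et al., 1994) and multiplicative step adaptation from Rprop (Riedmiller & Braun, 1993). It also uses proximal steps with relative error (Solodov & Svaiter, 1999), computed by the method of Kim & Fessler (2021).

**Oracle lower bounds.** We use resisting oracles (Nemirovski & Yudin, 1983) and distributional lower bounds (Yao, 1977). Carmon et al. (2020) use chains that expose one stage per query, and Bubeck et al. (2019) conceal a hard function from distant queries. Our construction places independent chains at different response scales, so that a query advances only one of them.

## 3 Response Access and Minimax Regret

There are $M\ge2$ parties and $n$ goods. Party $m$ has a box $\mathcal X_m=\prod_i[0,u_{mi}]$, with $u_{mi}>0$, and a private cost $f_m$. For a demand $0\le b\le\sum_m u_m$, let

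$$F^\star=\min\Big\{F(x)=\sum_m f_m(x_m):\ x_m\in\mathcal X_m,\ \sum_m x_m=b\Big\}.$$

On its box, each cost is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $|\partial_i f_m|\le G_i$. Costs may couple the goods. The boxes, $b$, $\mu$, $L$, and $G=(G_i)$ are public, and $L/\mu\le\kappa$. Norms are Euclidean.

**Queries.** A query posts a price $s\in\mathbb R^n$ and receives all exact responses. The responses and their imbalance are

$$y_m(s)=\arg\min_{x\in\mathcal X_m}\{f_m(x)-\langle s,x\rangle\},\qquad r(s)=\sum_m y_m(s)-b.$$

Memory and computation are unrestricted.

**Output.** A protocol must output a feasible $z$. Its regret is $\operatorname{Reg}(z)=F(z)-F^\star$, and its *normalized regret* is $\mu\operatorname{Reg}(z)/\|G\|^2$. Let $\mathfrak D_Q$ and $\mathfrak R_Q$ be the deterministic and randomized minimax normalized regrets after $Q$ queries. The worst case ranges over all dimensions and instances, with $M$ and $\kappa$ fixed.

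## 4 Information Limits

### 4.1 The query law for boxes

**Theorem 4.1 (Cost of saturation).** *Fix $M\ge2$ and $\kappa>1$. There are constants $c,C>0$ such that, for all sufficiently large $Q$,*

$$e^{-C\sqrt{Q\log Q}}\le\mathfrak D_Q\le e^{-c\sqrt{Q\log Q}},\qquad \mathfrak R_Q\ge e^{-C\sqrt Q\,\log Q}. \tag{1}$$

*Hence the deterministic query complexity of normalized regret $\varepsilon$ is*

$$\Theta\!\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

The upper bound follows from Theorem 5.1. For the deterministic lower bound, we divide the goods into $K$ blocks whose scales are separated by a polynomial in $Q$. Each block has a set of candidates that could hide an expensive good.

A response much larger than a block's scale reveals nothing about that block. A much smaller response leaves almost all its candidates at zero supply. In between, coupling protects a constant fraction of the candidates.

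Thus a block of $e^{O(J)}$ goods survives $J$ queries at its own scale, and some block survives any $JK-1$ queries. The resulting regret is $e^{-O(J+K\log Q)}$. Balancing the two terms gives the exponent in (1).

Appendices B and C prove the two lower bounds. Both allow party-specific prices. The deterministic bound also allows parties to report the costs of their responses.

### 4.2 One additional constraint

**Theorem 4.2 (A budget forces a polynomial rate).** *For $Q\ge1$, take $M=2$, $n=24Q$, unit boxes, $G_i=2$, and $b_i=n^{-2}$. Give party 1 the additional public constraint $\sum_i x_{1i}\le1/n$. Every randomized $Q$-query protocol has expected normalized regret at least $2^{-19}Q^{-2}$ on some instance whose costs are quadratic with identity Hessian.*

Joint feasibility already implies this budget, so removing it changes neither the feasible set nor the optimum. After its removal, bisection would converge linearly. The budget matters because it confines each response to the few most profitable goods. Appendix D gives the proof.

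## 5 Producing a Certified Decision from Responses

**Theorem 5.1 (Dimension-free coordination).** *For $0<\varepsilon\le1$, put $\Lambda=\log(8M/\varepsilon)$ and $H=3+\min\{\log n,\Lambda\}$. A deterministic protocol uses*

$$O\!\left(\sqrt{M\kappa}\;\frac{\Lambda H}{\log H}\right)$$

*queries and returns a queried price $c$ and a feasible $z$ with*

$$\operatorname{Reg}(z)\le2\sum_iG_i|r_i(c)|\le\varepsilon\|G\|^2/\mu. \tag{2}$$

*The implied constant is absolute, and the middle expression is an observable certificate.*

### 5.1 Comparisons with controlled ambiguity

Set $\nu=\varepsilon/(4\mu)$ and $g(s)=r(s)+\nu s$. By standard duality, $r$ is the gradient of a convex function and is $(M/\mu)$-Lipschitz. Thus $g$ has a unique zero $s^\star$. A price above $G_i$ puts all parties at capacity for good $i$, and a price below $-G_i$ puts them at zero. Hence $|s_i^\star|\le G_i$.

The sign of $g_i(s)$ can point away from $s_i^\star$ because other goods shift the marginal cost of good $i$. A proximal step makes this interference small.

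**Proposition 5.2 (Probe).** *Given a price $s$, one can use $O(\sqrt{M\kappa})$ queries to compute $w\in\mathbb R^n$ such that, for some unobserved $\zeta\ge0$,*

$$w_i\le s_i\ \Rightarrow\ s_i^\star\le w_i+\zeta_i,\qquad w_i\ge s_i\ \Rightarrow\ s_i^\star\ge w_i-\zeta_i, \tag{3}$$

$$\|\zeta\|^2\le2^{-10}\langle s-s^\star,s-w\rangle. \tag{4}$$

A good with little imbalance barely moves under the probe. It therefore contributes little to (4), even when its price is far from correct.

### 5.2 Searching all goods together

Let $B=\min\{\sqrt n,8M/\varepsilon\}$. Set $\pi_i=n^{-1/2}$ if $B=\sqrt n$, and $\pi_i=G_i/\|G\|$ otherwise. Let $T=2^{23}+\lceil4\log_2B\rceil$.

An epoch starts from a center $c$ with $|c_i|\le G_i$ and a bound $\rho\ge\|c-s^\star\|$. Each good receives the half-width $a_i=\sigma_i$, where $\sigma_i=\rho\pi_i/\sqrt{T+1}$. Repeat the following two steps $T$ times.

1. **Probe both endpoints.** Apply Proposition 5.2 at $c-a$ and $c+a$. For each good, let $w_i$ be the returned coordinate farther from $c_i$.

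2. **Move or hold.** If $|w_i-c_i|>a_i$, *move*: replace $(c_i,a_i)$ by $(w_i,2|w_i-c_i|)$. Otherwise *hold*: keep $c_i$ and replace $a_i$ by $\max\{a_i/2,\sigma_i\}$.

For a good with at least $T/4$ holds, output the average of its centers at those holds. For any other good, output its initial center. Clip each output to $[-G_i,G_i]$.

**Proposition 5.3 (Epoch contraction).** *If $\rho\ge\varepsilon\|G\|/(4M)$, the output is within $\rho T^{-1/4}$ of $s^\star$.*

**Why the search contracts.** Doubling lets every good cross its saturated region within one epoch. By (4), the total squared ambiguity over the whole epoch is $O(\rho^2)$, independently of $T$. Averaging therefore gains a power of $T$, which yields the denominator $\log H$ in Theorem 5.1. Appendix A proves both propositions and the theorem.

## 6 Discussion and Conclusion

Capacity limits and local coupling together cost almost one additional logarithm in the number of queries. The box structure is essential, since a single budget makes the cost polynomial.

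The deterministic law is sharp for fixed $M$ and $\kappa$. The randomized query bounds differ by a factor $\log\log(1/\varepsilon)$, and we have not determined the optimal dependence on $M$ and $\kappa$. The upper bound assumes exact responses. Its numerical constants are chosen for the proof and are not intended for practical use.

## REFERENCES

Anonymous. Private-response coordination: Information limits and feasible decisions. Manuscript under review, n.d.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188, 2021. arXiv:1803.06600.

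Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. *Mathematics of Operations Research*, 18(4), 1993.

I. Necoara and V. Nedelcu. Rate analysis of inexact dual first-order methods: Application to dual decomposition. *IEEE Transactions on Automatic Control*, 59(5), 2014.

I. Necoara and V. Nedelcu. On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems. *Automatica*, 55, 2015.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. Paes Leme and S. C.-w. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. *SODA*, 2017.

M. Riedmiller and H. Braun. A direct adaptive method for faster backpropagation learning: The RPROP algorithm. *IEEE International Conference on Neural Networks*, 1993.

M. Solodov and B. Svaiter. A hybrid projection–proximal point algorithm. *Journal of Convex Analysis*, 6(1), 1999.

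A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

## APPENDIX GUIDE

Appendix A proves the upper bound. Appendices B and C prove the lower bounds in Theorem 4.1, and Appendix D proves Theorem 4.2. Auxiliary notation is local to each appendix, except that Appendix C reuses B.1.

## A THE COORDINATION PROTOCOL

### A.1 Proof of Proposition 5.2

**Ambiguity of one response.** Fix a price $p$ and write $y_m=y_m(p)$ and $y_m^\star=y_m(s^\star)$. Define

$$\xi_i=\max_m|\partial_if_m(y_m)-\partial_if_m(y_m^\star)|.$$

Cocoercivity of $\nabla f_m$ and monotonicity of the normal cone of each box give

$$\|\xi\|^2\le L\sum_m\langle\nabla f_m(y_m)-\nabla f_m(y_m^\star),y_m-y_m^\star\rangle\le L\langle p-s^\star,r(p)-r(s^\star)\rangle\le L\langle p-s^\star,g(p)\rangle. \tag{5}$$

Cocoercivity holds on the box. For a $C^2$ cost it follows by averaging the Hessian along a segment. Mollification in the interior and continuity give the general case.

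Suppose $g_i(p)\ge0$ and $p_i<s_i^\star$. Then $r_i(p)>r_i(s^\star)$, so $y_{mi}>y_{mi}^\star$ for some $m$. In particular, $y_{mi}>0$ and $y_{mi}^\star<u_{mi}$. The optimality conditions give $\partial_if_m(y_m)\le p_i$ and $\partial_if_m(y_m^\star)\ge s_i^\star$. Together with the symmetric argument, this proves

$$g_i(p)\ge0\Rightarrow s_i^\star\le p_i+\xi_i,\qquad g_i(p)\le0\Rightarrow s_i^\star\ge p_i-\xi_i. \tag{6}$$

**The proximal step.** We use Kim & Fessler (2021, Theorem 6.1 and Remark 3.1). Let $\Phi$ be convex with a $\beta$-Lipschitz gradient and minimizer $p^\star$. Starting from $s$, their method uses $O(N)$ gradient evaluations to find $p$ with $\|\nabla\Phi(p)\|=O(\beta\|s-p^\star\|/N^2)$.

Put $\tau=2^{12}L$ and apply this result to the function with gradient $\nabla\Phi(p)=\tau g(p)+p-s$. This function is $1$-strongly convex and has $\beta=O(M\kappa)$. Thus $O(\sqrt{M\kappa})$ queries give a point $p$ whose gradient $q=\nabla\Phi(p)$ satisfies $\|q\|\le2^{-8}\|s-p^\star\|$.

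Set $v=\tau g(p)$ and return $w=s-v=p-q$. Statement (6) gives (3) with $\zeta_i=\xi_i+|q_i|$.

Strong convexity gives $\|p-p^\star\|\le\|q\|$. Hence $\|s-p^\star\|\le\|v\|+2\|q\|$, and so $\|q\|\le2^{-7}\|v\|$. By (5),

$$\langle s-s^\star,v\rangle=\tau\langle p-s^\star,g(p)\rangle+\|v\|^2-\langle q,v\rangle\ge2^{12}\|\xi\|^2+2^{13}\|q\|^2\ge2^{10}\|\zeta\|^2.$$

This is (4). ∎

### A.2 Proof of Proposition 5.3

Fix a good and a step, and suppress their indices. The probes at $s^\pm=c\pm a$ return $w^\pm$ with ambiguities $\zeta^\pm$. Put

$$e=|c-s^\star|,\qquad d=\max\{a,|w-c|\},\qquad \zeta^2=(\zeta^+)^2+(\zeta^-)^2,\qquad \Psi=e^2+a^2/16.$$

We first show that the updated potential $\Psi'$ satisfies

$$\Psi'+d(e+d)/64\le\Psi+2\zeta^2+\sigma^2. \tag{7}$$

**A move.** By symmetry, suppose $w=c-d<c-a$. Then (3) gives $s^\star\le w+\zeta$. Therefore $d\le e+\zeta$, and the new squared error is at most $(e-d)_+^2+\zeta^2$. The new half-width is $2d$. If $d\le e$, then

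$$\Psi'-\Psi\le-2ed+\tfrac54d^2+\zeta^2\le-\tfrac38d(e+d)+\zeta^2.$$

If $d>e$, use $e^2\ge d^2/2-\zeta^2$ to obtain

$$\Psi'-\Psi\le2\zeta^2-d^2/4\le2\zeta^2-d(e+d)/8.$$

**A hold.** Here $d=a$, and both returned values lie in $[c-a,c+a]$. Thus (3) gives $e\le a+\zeta$, so $d(e+d)\le3a^2+\zeta^2$. Also $\Psi'-\Psi\le\sigma^2/16-3a^2/64$. This proves (7).

**Total ambiguity.** Sum (7) over the epoch. For good $i$,

$$\Psi_T+\frac1{64}\sum_td_t(e_t+d_t)\le E_i:=e_0^2+2\sum_t\zeta_t^2+(T+1)\sigma^2. \tag{8}$$

Each probe satisfies $(s^\pm-s^\star)(s^\pm-w^\pm)\le2d(e+d)$. By (4) and (8),

$$\sum_{i,t}\zeta_{it}^2\le2^{-10}\cdot4\cdot64\sum_iE_i=\tfrac14\sum_iE_i.$$

The definition of $E_i$ now gives $\sum_iE_i\le2\rho^2+\frac12\sum_iE_i$. Hence $\sum_iE_i\le4\rho^2$.

**The output.** If good $i$ has at least $T/4$ holds, Jensen's inequality and (8) bound its squared output error by

$$\frac4T\sum_{\text{holds}}(2a_t^2+2\zeta_t^2)\le\frac{516E_i}T.$$

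Otherwise, moves outnumber holds by more than $T/2$. A move at least doubles $a$, and a hold at most halves it, so $a_T\ge2^{T/2}\sigma_i$.

The initial error is at most $\min\{\rho,2G_i\}\le B\rho\pi_i$. Our choice of $T$ ensures $B^2T(T+1)\le2^T$. Therefore $e_0^2\le a_T^2/T\le16E_i/T$ in this case.

Clipping does not increase any error. The total squared error is at most $2064\rho^2/T\le\rho^2/\sqrt T$. ∎

### A.3 Proof of Theorem 5.1

Start with $c=0$ and $\rho=\|G\|$. Run epochs, replacing $\rho$ by $\rho T^{-1/4}$ after each, until $\rho\le\varepsilon\|G\|/(4M)$. There are $O(1+\Lambda/\log T)$ epochs of $2T$ probes. Since $T=\Theta(H)$ and $H=O(\Lambda)$, the query bound follows.

Query the final center $c$. Its imbalance satisfies

$$\|r(c)\|\le\nu\|s^\star\|+\frac M\mu\|c-s^\star\|\le\frac{\varepsilon\|G\|}{2\mu}.$$

For each good, remove a surplus or fill a deficit by moving supplies in one direction within their boxes. The result $z$ is feasible and has $\sum_m|z_{mi}-y_{mi}(c)|=|r_i(c)|$.

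The response minimizes the Lagrangian $F(x)-\langle c,\sum_mx_m-b\rangle$, and that minimum is at most $F^\star$. The Lagrangian equals $F(z)$ at $z$. Its partial derivatives for good $i$ are bounded by $2G_i$. This gives the first inequality in (2), and Cauchy–Schwarz gives the second. ∎

## B THE DETERMINISTIC LOWER BOUND

### B.1 From a hidden marginal cost to regret

Let $\vartheta=\min\{1/2,(\kappa-1)/(\kappa+1)\}$. Use unit boxes, $\mu=1-\vartheta$, $L=1+\vartheta$, and $G_i=2$. Every party other than party 1 has the known cost $\frac12\|x\|^2+\langle o,x\rangle$, where $o\in[0,1]^n$. For a margin $D\in(0,1]$, set $b_i=a=D/(5\sqrt n)$.

Call good $i$ *misassigned* by $z$ in either of two cases:

- $\partial_if_1(0)\le o_i-D$ and $z_{1i}\le a/2$;
- $\partial_if_1(0)\ge o_i+D$ and $z_{1i}\ge a/2$.

**Lemma B.1.** *A feasible decision that misassigns a good has normalized regret at least $D^2/(160n^{3/2})$.*

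*Proof.* Every feasible local decision has norm at most $D/5$. Throughout the feasible set, party 1's marginal cost for good $i$ therefore differs from every other party's by at least $D/2$, with the sign it has at zero. Transferring $a/2$ units in the cheaper direction saves at least $Da/4$. Finally, $\mu/\|G\|^2\ge1/(8n)$. ∎

Fix a smooth nonincreasing function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

### B.2 The cost family

Take $Q\ge2$ and positive integers $J,K$ with $JK>Q$. A constant $\eta\in(0,1/4]$, depending only on $\kappa$, is chosen below. Use $K$ blocks of $n_0=\lceil8Q(6/\eta^2)^J\rceil$ goods, with radii

$$R_1=\tfrac14,\qquad R_{k+1}=\frac{\eta R_k}{12Q^{3/2}}.$$

For a block of radius $R$, define cutoffs using the norm of the entire vector $x$:

$$\chi(x)=\psi(\|x\|/R-1),\qquad \omega(x)=1-\psi(\|x\|/R-2),\qquad \gamma(x)=\psi(\|x\|/R-3).$$

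The block carries a vector $\theta\ge0$, supported on the block, with $\|\theta\|\le4R$. It also carries a list of *splits* $(T_j,U_j)$. These are pairs of disjoint nonempty subsets of the block satisfying

$$T_{j+1}\cup U_{j+1}\subseteq U_j,\qquad 2\le\eta^2|T_j|/|U_j|\le6. \tag{9}$$

Write $\bar x(V)$ for the mean of $x$ over a set $V$. Define

$$S_j(x)=\sum_{l<j}2^{j-l}\bar x(T_l),\qquad A_j(x)=\big(\bar x(T_j)-\omega(x)S_j(x)-\eta\bar x(U_j)\big)_+,$$

$$\varphi(x)=\chi(x)\langle\theta,x\rangle-\frac{\gamma(x)}2\sum_j|T_j|A_j(x)^2.$$

With $\varphi_k$ denoting this function for block $k$, party 1 has cost

$$f_1(x)=\tfrac12\|x\|^2+\eta\sum_{k=1}^K\varphi_k(x).$$

**Lemma B.2.** *For sufficiently small $\eta$, every such $f_1$ satisfies the public bounds of B.1. Let $y$ be its response to $s$, and suppose $\|y\|<1$. Let $g$ be the gradient of $\eta\sum_k\varphi_k$ at $y$, computed with all cutoff values held fixed. Then there is $\alpha\in[2/3,2]$ such that, for all goods $i,l$,*

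$$y_i>0,\ s_l\ge s_i\quad\Longrightarrow\quad y_l\ge y_i+\alpha(g_i-g_l). \tag{10}$$

*Proof.* Let $e_j$ and $e_j'$ be the indicators of $T_j$ and $U_j$, scaled to unit norm. The $e_j$ are orthonormal. By (9), $\langle e_j',e_l'\rangle\le\eta^{|j-l|}$, so the Gram matrix of the $e_j'$ has norm at most $5/3$. We have

$$\sum_j|T_j|A_j(x)^2=\|(Px-\omega(x)Nx)_+\|^2,$$

where the rows of $P$ and $N$ are

$$P_j=e_j-\eta\sqrt{|T_j|/|U_j|}\,e_j',\qquad N_j=\sum_{l<j}2^{j-l}\sqrt{|T_j|/|T_l|}\,e_l.$$

Thus $\|P\|\le1+\sqrt{10}$. The coefficients in $N_j$ are at most $(2\eta)^{j-l}$, so $\|N\|\le1$.

The rescaling $R^{-2}\varphi(Rx)$ preserves the Lipschitz constant of the gradient, so consider $R=1$. The cutoffs vary only on $1\le\|x\|\le4$. On this shell, the cutoffs and the map $x\mapsto Px-\omega(x)Nx$ are bounded by absolute constants, as are their first two derivatives. The function $\frac12\|(\cdot)_+\|^2$ has a $1$-Lipschitz gradient. The product and chain rules therefore bound the Lipschitz constant of $\nabla\varphi$ by an absolute constant. Differentiating the cutoffs contributes a bounded scalar multiple of $x$ to $\nabla\varphi(x)$.

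The shells of different blocks are disjoint. Near any point, all blocks but at most one have constant cutoffs, and these blocks act on disjoint coordinates. Hence, for an absolute $C_0$, the gradient of $\sum_k\varphi_k$ is $C_0$-Lipschitz and

$$\nabla f_1(y)=(1+t)y+g\quad\text{with }|t|\le C_0\eta.$$

Choose $C_0\eta\le\vartheta$, which gives the curvature bounds. The perturbation vanishes outside the unit ball, so its gradient has norm at most $1/2$. Thus $G_i=2$ is valid.

If $\|y\|<1$, no upper capacity is active. Then $y_i=\alpha(s_i-g_i)_+$ with $\alpha=1/(1+t)$, which implies (10). ∎

### B.3 The adversary

Each block starts with $\theta=0$, no splits, and a candidate set $U$ equal to the whole block. A block is *live* while it has fewer than $J$ retained splits. On receiving a price $s$, the adversary performs three steps.

1. In every live block, remove from $U$ the set $W$ of its $\lceil|U|/(2Q)\rceil$ highest-priced goods. On the remaining set $U$, increase $\theta$ by $d=R/(Q\sqrt{|U|})$.

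2. In every live block, tentatively append a split $(T_j,U_j)$. Here $U_j$ consists of the $\lfloor\eta^2|U|/3\rfloor$ lowest-priced goods of $U$, and $T_j=U\setminus U_j$.

3. Return the response $y$ of the resulting cost. If a live block $k$ has $4R_{k+1}\le\|y\|<4R_k$, retain its new split and replace its $U$ by $U_j$. Discard all other tentative splits.

While $|U|\ge12Q/\eta^2$, step 1 keeps a fraction at least $1-1/Q$ of $U$. A retained split keeps a fraction at least $\eta^2/6$ and satisfies (9). Since $(1-1/Q)^Q\ge1/4$, the choice of $n_0$ maintains this size bound in every live block. Each increment of $\theta$ has norm $R/Q$, so $\|\theta\|\le R$ throughout.

**Lemma B.3.** *After every round, the current cost produces all responses returned so far. Moreover, in a live block with $j-1$ retained splits, each such response satisfies*

$$\|y\|\ge4R\quad\text{or}\quad\max_{i\in U}y_i\le\omega(y)S_j(y). \tag{11}$$

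*Proof.* We use induction on the round.

**Earlier responses.** Increasing $\theta$ on $U$ adds a nonnegative function on the box. This function vanishes at every earlier response $y$. Indeed, either $\|y\|\ge2R$ and $\chi(y)=0$, or $\omega(y)=0$ and (11) gives $y_U=0$. Hence $y$ remains optimal.

A new split inside $U$ has zero value and gradient at $y$. By (11), either $\|y\|\ge4R$ or $A_j(y)=0$. The optimality conditions are unchanged, and the new cost is convex by Lemma B.2.

Condition (11) persists because $U$ shrinks and $S_{j+1}(y)\ge S_j(y)$.

**The new response.** Fix a live block $k$ with tentative split $j$. If $\|y\|\ge4R_k$, the split has zero value and gradient at $y$. Discarding it preserves the response, and (11) holds.

Now suppose $\|y\|<4R_k\le1$. Before this round, the cost treated all goods in $W\cup T_j\cup U_j$ identically. Thus, for a common number $g_0$ and with all functions evaluated at $y$,

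$$g_i=g_0\ \text{ on }W,\qquad g_i=g_0+\eta\chi d-\eta\gamma A_j\ \text{ on }T_j,\qquad g_i\ge g_0+\eta\chi d+2\gamma A_j\ \text{ on }U_j. \tag{12}$$

*Case $\|y\|<4R_{k+1}$.* Here $\chi=\gamma=1$. Suppose $Y=\max_{T_j\cup U_j}y_i>0$. Since $A_j\le Y$, statements (10) and (12) give, for every $l\in W$,

$$y_l\ge Y+\alpha\eta(d-Y)\ge2\eta d/3.$$

Then $\|y\|\ge\frac23\eta d\sqrt{|W|}\ge\eta R_k/(3Q^{3/2})=4R_{k+1}$, a contradiction. Hence $y_U=0$ and $A_j(y)=0$. Discarding the split preserves the response, and (11) holds.

*Case $4R_{k+1}\le\|y\|<4R_k$.* The split is retained. We must show $Y=\max_{U_j}y_i\le\omega S_{j+1}$, and we may assume $Y>0$. Apply (10) and (12) to every $l\in T_j$ and average:

$$\bar y(T_j)\ge Y+\gamma A_j.$$

If $\|y\|\ge3R_k$, then $\omega=1$ and $Y\le\bar y(T_j)\le S_{j+1}$. Otherwise $\gamma=1$, and the definition of $A_j$ gives $Y\le\omega S_j+\eta Y$. Hence $Y\le2\omega S_j\le\omega S_{j+1}$. ∎

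### B.4 Two indistinguishable costs

Before the interaction, set $o_i=2\eta R_k$ on block $k$ and $D=\eta R_K$. Each round retains at most one split. Since $Q<JK$, some block $k$ is live at the end. Choose a good $i$ in its candidate set.

The final cost has $\partial_if_1(0)=\eta\theta_i\le o_i-D$. Increasing $\theta_i$ by $3R_k$ gives a second cost in the family, with $\partial_if_1(0)\ge o_i+D$. By the first argument in the proof of Lemma B.3, both costs produce the same responses and the same values at those responses.

The protocol therefore has the same output for both costs. That output misassigns good $i$ under one of them. Lemma B.1 gives

$$\mathfrak D_Q\ge\frac{\eta^2R_K^2}{160(Kn_0)^{3/2}}\ge e^{-C(J+K\log Q)},$$

where $C$ depends only on $\kappa$. Taking $K=\lceil\sqrt{Q/\log Q}\rceil$ and $J=\lfloor Q/K\rfloor+1$ proves the deterministic lower bound in (1). ∎

## C THE RANDOMIZED LOWER BOUND

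Assume $Q$ is sufficiently large, and put

$$\Gamma=1+1/Q,\qquad K=\lfloor\sqrt Q\rfloor+1,\qquad \Delta=\lceil\log_\Gamma Q^7\rceil,\qquad J=K\Delta+2Q\le Q^2.$$

Use $K$ blocks of $n_0=\lceil Q^{10}\Gamma^{2J}\rceil$ goods. Set $\rho_k=Q^{-8k}$, $d_k=\rho_k/\sqrt{n_0}$, and $R_k=Q^5\rho_k$.

**Random costs.** Give the goods independent labels $h_i\in\{0,\dots,J\}$ with $\Pr(h_i\ge j)=\Gamma^{-2j}$. Define $\chi_{kj}(x)=\psi(J\|x\|/R_k-2J+j)$. Party 1 has cost

$$f^h(x)=\tfrac12\|x\|^2+\sum_k\sum_{i\in\text{block }k}d_kx_i\Big(1+\sum_{j=1}^{h_i}(\Gamma^j-\Gamma^{j-1})\chi_{kj}(x)\Big).$$

Call $h$ *admissible* if, for every $j$, each block has at most $2n_0\Gamma^{-2j}$ labels that are at least $j$. Chebyshev's inequality bounds the probability of inadmissibility by $KJQ^{-10}$.

For admissible $h$, the cutoff $\chi_{kj}$ multiplies a linear form of norm at most $\rho_k$. The cutoffs vary on shells with disjoint interiors. The perturbation therefore has Hessian norm $O(J^2\rho_k/R_k)=O(1/Q)$. Differentiating the cutoffs contributes $tx$ to the gradient on the box, with $-1/2\le t\le0$. The public bounds of B.1 follow.

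**Two properties of responses.** Let $y$ be the response of an admissible $f^h$ to $s$. Since $t\le0$, every good in block $k$ satisfies

$$y_i\ge\min\{1,\ s_i-d_k\Gamma^{h_i}\}. \tag{13}$$

Next, let $h'\le h$. The vector $y$ is also the response of $f^{h'}$ if every changed good, in its block $k$, satisfies

$$s_i\le d_k\Gamma^{h_i'}\quad\text{or}\quad\|y\|\ge2R_k. \tag{14}$$

To see this, first suppose $\chi_{k,h_i'+1}(y)=0$. Then the removed terms have zero gradient at $y$. Otherwise $\|y\|<2R_k$, and $\chi_{kj}(y)=1$ for all $j\le h_i'$. Condition (14) then forces $y_i=0$. Removing the terms changes only the $i$th partial derivative, which remains at least $s_i$. The optimality conditions persist in both cases, and $h'$ is admissible.

**A simulation.** Fix the protocol's random tape. In each block, maintain a set $U$ of unrevealed goods, whose labels are known to be at least a level $\ell$. Initially $U$ is the whole block and $\ell=0$. Answer a query $s$ as follows.

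1. In each live block, reveal and remove the set $W$ of the $\lceil|U|/(2Q)\rceil$ highest-priced goods in $U$. Put $t_k=\min_{i\in W}s_i/(d_k\Gamma^\ell)$.

2. Let $k^\star$ be the first live block with $t_k>\Gamma$, if one exists. If $t_{k^\star}\le Q^7$, raise its level by $\Delta$, and call this a *long step*. Raise every other live level by one. Reveal and remove the labels below the new levels.

3. Return the response of $f^{h'}$, where $h'$ replaces each unrevealed label by its block's level.

A block is *live* until it has made $K$ long steps, at which point all its labels are revealed. Abort if $h'$ is inadmissible or a live set $U$ is empty. Conditional on all revealed information, the labels in $U$ are independent and have their original law conditioned on being at least $\ell$. Always $\ell\le J-Q$.

**Concentration.** In each round and live block, consider two binomial counts: the labels equal to $\ell$ in $W$, and the goods that survive step 2. As long as each count is at least $1-1/Q$ times its conditional mean,

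$$|U|\ge n_0\Gamma^{-2\ell}(1-1/Q)^{2Q}\ge n_0\Gamma^{-2\ell}/16. \tag{15}$$

Since $1-\Gamma^{-2}\ge1/Q$, all these means are $\Omega(Q^8)$. By Chebyshev's inequality and a union bound, all of the at most $2KQ$ counts meet the requirement with probability $1-o(1)$.

**The simulation is exact.** Assume this event and admissibility of $h$. Each $W$ contains at least $|U|/(4Q^2)$ labels equal to $\ell$, where $U$ and $\ell$ refer to the start of the round. By (13) and (15), the true response satisfies

$$\|y\|\ge\min\{1,\ (t_k-1)\rho_k/(8Q)\}$$

for every live block. We verify (14) for each such block.

- If $k<k^\star$, or $k^\star$ does not exist, then $t_k\le\Gamma$. The new level covers all remaining prices.
- If $k>k^\star$, then $\|y\|\ge\rho_{k^\star}/(8Q^2)\ge2R_k$.
- If $k=k^\star$, either the long step covers all remaining prices, or $t_k>Q^7$ and $\|y\|\ge2R_k$.

Thus the simulated and true transcripts agree with probability $1-o(1)$.

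**The final decision.** In B.1, take $o_i=d_k(\Gamma^{J-1}+\Gamma^J)/2$ on block $k$ and $D=d_K/(2Q)$. Since $\partial_if^h(0)=d_k\Gamma^{h_i}$, the correct assignment of good $i$ depends on whether $h_i=J$.

Because $Q<K^2$, some block remains live. Each of its unrevealed labels equals $J$ independently with conditional probability $p=\Gamma^{-2(J-\ell)}\le1/4$. On the concentration event, (15) gives $p|U|\ge Q^{10}/16$.

The simulated output is determined by the revealed information. It therefore misassigns some good with conditional probability at least $1-(1-p)^{|U|}=1-o(1)$. Conditioning the prior on admissibility changes probabilities by $o(1)$. Average over the random tape and apply Lemma B.1:

$$\mathfrak R_Q\ge\frac{D^2}{320n^{3/2}}=e^{-O(\sqrt Q\log Q)}.\qquad∎$$

## D A SINGLE BUDGET

Draw $h_i$ independently and uniformly from $\{1,\dots,n\}$, and set

$$f_1(x)=\tfrac12\|x\|^2+\sum_i\frac{h_i}nx_i,\qquad f_2(x)=\tfrac12\|x\|^2+\frac58\sum_ix_i.$$

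Party 1 responds with $y_i=(s_i-h_i/n-t)_+$, where $t\ge0$ is its budget multiplier. Let $v=\max_i(s_i-h_i/n)$. Since every $y_i\le1/n$, we have $t\ge v-1/n$. The response is therefore determined by the goods with $s_i-h_i/n>v-1/n$ and their labels.

**Simulation by equality tests.** Scan the pairs $(i,j)$ in decreasing order of $s_i-j/n$. Test whether $h_i=j$, unless the answer is already known. The first true pair has value $v$. Continue through the pairs with value greater than $v-1/n$, and then stop. These tests determine the response.

Each new test succeeds with conditional probability at least $1/n$, so reaching the first true pair takes at most $n$ tests in expectation. The continuation needs at most one test per good. Thus $Q$ queries use at most $2nQ$ tests in expectation.

**Unresolved goods.** Each good is tested in the order $j=1,2,\dots$. The expected number of goods with at least $n/4$ tests is at most $8Q$. A test with $j\le n/4$ succeeds with conditional probability at most $2/n$, so at most $4Q$ such tests succeed in expectation.

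Hence at least $n-12Q=n/2$ goods, in expectation, have had fewer than $n/4$ tests and no success. For each of them, both $h_i\le n/2$ and $h_i>3n/4$ have conditional probability at least $1/4$.

**Regret.** The joint problem separates across goods because the budget is redundant. Let $a=n^{-2}$. When party 1 supplies $x\in[0,a]$ of good $i$, the derivative of that good's total cost is $h_i/n-5/8+2x-a$. This is at most $-1/16$ if $h_i\le n/2$, and at least $1/16$ if $h_i>3n/4$.

Each unresolved good therefore contributes conditional expected regret at least $((a-x)+x)/64=a/64$. The total expected regret is at least $1/(128n)$. With $\mu=1$ and $\|G\|^2=4n$, the normalized regret is at least $1/(512n^2)\ge2^{-19}Q^{-2}$. Averaging over the protocol's random tape proves Theorem 4.2. ∎
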